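# Attackable States in AC-based State Estimation: A Short Proof Without Duality

Claude

*Autonomous unpublished manuscript*

***Abstract*—False data injection attacks on AC state estimation can be planned by a penalized semidefinite program. Jin, Lavaei and Johansson showed that, when voltage magnitudes and branch flows are measured, every observable state obeying certain angle conditions is attackable: for a suitable penalty and a stealthy injection, it is the unique solution of the program. The state is understood with its common phase aligned to the attacker's target. Their proof constructs a dual certificate. This paper gives a direct proof from a $2\times2$ minor, a completed square and the equality case of the Cauchy–Schwarz inequality. When real and reactive flows are measured on every line, the proof applies to every penalty, including zero. With real flows alone, it applies to a penalty of the original form, whose norm depends on the state. A lossless two-bus example shows that this dependence cannot be removed. For arbitrary measurement sets, a nonzero state is shown to be attackable for some state-dependent penalty exactly when its inner product with the target is real and positive.**

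***Index Terms*—State estimation, false data injection attack, semidefinite programming, exact relaxation, power system security**

## I. Introduction

Grid operators do not see the bus voltages of their network directly. They infer them from sensor data by state estimation, and they screen the data by testing residuals. A false data injection attack (FDIA) defeats this screening by making the readings consistent with a wrong state. To assess the threat, one needs to know which wrong states an adversary can reach with an efficient algorithm.

Jin, Lavaei and Johansson [1] studied this question under the AC model through a penalized semidefinite program (SDP). Their explicit description of a region of attackable states [1, Theorem 4] is the subject of this paper. The objective is to prove it by comparing objective values directly.

### A. Related Work

Stealthy injections were introduced for the DC model in [2] and examined for the AC model in [3]. The closest work is the proof in [1, Appendix D], which adapts an argument of Zhang, Madani and Lavaei [4]. These are the only earlier proofs of the theorem, or of its target-free counterpart, known to us. The proof in [1] passes to the dual program and invokes strong duality. It then supplies six multipliers per line, checks that the resulting blocks are positive semidefinite (PSD), computes the null space of their sum, and finishes with a separate rank-one lemma.

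The ingredients used below have precedents. Linewise primal arguments have replaced duality in the analysis of optimal power flow on trees; see [5] and [6, Sec. III-A]. Penalizing reactive power appears in [7], and line products of voltages serve as linear coordinates for estimation in [8]. It is known that a PSD matrix agreeing with a rank-one matrix on the diagonal and on a connected graph must equal it [9]; a recent proof by propagation along paths is in [10, Appendix F]. Lifted squared distances are used as penalties in [11], [12]. The penalty in Theorem 2 is the BFGS secant correction of the identity [13]. Every fact that we need is proved here.

### B. Contributions

The contributions are as follows:

- A three-step proof of [1, Theorem 4] without dual variables, for measurement sets containing all voltage magnitudes and a real flow on every line (Theorem 1). If the reactive flows are also measured, every norm bound on the penalty suffices.
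- A description of all nonzero attackable states for arbitrary measurements, when the penalty may depend on the state (Theorem 2). This contains [1, Theorem 3].
- A derivation of the performance bounds [1, Theorem 5], under their subgradient hypothesis, without the cone lemma used there (Theorem 3).
- An example showing that, with only real flows on a lossless line, one norm bound need not serve all states (Proposition 1).

### C. Organization

Sec. II recalls the model. Sec. III states the results and compares them with [1]. Sec. IV presents the example, and Sec. V concludes. The main proof is in Appendix A, and the other proofs are in Appendices B–D.

### D. Notations

Vectors and matrices are bold. The symbols $\bar z$ and $(\cdot)^*$ denote the conjugate and the conjugate transpose, $\mathrm i$ is the imaginary unit, and $\mathbf e_k$ is the $k$-th unit vector. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. We write $\mathbf A\succeq\mathbf B$ if $\mathbf A-\mathbf B$ is Hermitian PSD. For a complex number, $z>0$ means that $z$ is real and positive. Numbering in [1] refers to its accepted version.

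## II. Attacks on AC-based State Estimation

### A. Power system modeling

The grid has buses $1,\dots,n$ and a set $\mathcal L$ of lines. Line $(s,t)$ has admittance $y_{st}\neq0$. For a state $\mathbf v\in\mathbb C^n$, the real and reactive flows at the *from* end $s$ of the line are the real and imaginary parts of

$$\bar y_{st}\left(|v_s|^2-v_s\bar v_t\right).\tag{1}$$

The flows at the *to* end are those of $\bar y_{st}(|v_t|^2-v_t\bar v_s)$. A measurement is a squared magnitude $|v_k|^2$, a flow, or a nodal injection, which is a sum of flows.

Each measurement has the form $f_i(\mathbf v)=\operatorname{trace}(\mathbf M_i\mathbf v\mathbf v^*)$ with $\mathbf M_i$ Hermitian. The value $\operatorname{trace}(\mathbf M_i\mathbf W)$ is obtained by replacing each $v_j\bar v_k$ with $W_{jk}$. The set of measurement matrices is denoted by $\mathcal M$.

Following [1], let $\mathcal R(\mathbf Y)$ be the set of states that satisfy, on every line,

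$$-\pi\le\angle v_s-\angle v_t-\angle y_{st}\le0,\qquad 0\le\angle v_s-\angle v_t+\angle y_{st}\le\pi .$$

We need only the following consequence of the first condition:

$$\Im(\bar y_{st}v_s\bar v_t)\le0\quad\text{for all }(s,t)\in\mathcal L.\tag{2}$$

### B. Observability

A common rotation of all phases changes no measurement.

**Definition 1** (Observability). *Rotate a state so that its slack-bus voltage is real. The state is observable if the Jacobian of $\mathbf f$ with respect to the remaining $2n-1$ real coordinates has full column rank. The observable states form the set $\mathcal V(\mathcal M)$.*

The next lemma is needed only to allow zero voltages. For a connected grid with nonzero voltages, its conclusion is automatic.

**Lemma 1.** *If $\mathbf u$ is observable, then the buses with $u_k\ne0$ induce a connected subgraph.*

*Proof.* Otherwise, some component of this subgraph avoids the slack bus. Rotating the voltages of that component preserves all magnitudes and all line products $u_s\bar u_t$, and hence all measurements. The derivative of this rotation is a nonzero vector in the kernel of the Jacobian. □

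### C. FDIA framework

Let $\mathbf v$ be the true state and $\mathbf m=\mathbf f(\mathbf v)$ its noiseless readings. An injection $\mathbf b$ is *stealthy* if $\mathbf m+\mathbf b=\mathbf f(\mathbf v')$ for some $\mathbf v'\ne\mathbf v$.

The attacker chooses a target $\mathbf a\in\mathbb C^n$, called $\mathbf v_{tg}$ in [1], and a Hermitian penalty matrix $\mathbf M_0$. Define

$$F(\mathbf x,\mathbf W)=\operatorname{trace}\big((\mathbf I+\mathbf M_0)\mathbf W\big)-2\Re(\mathbf a^*\mathbf x).$$

For a fixed injection $\mathbf b$, the program of [1], written in Schur complement form, is

$$\begin{aligned}g(\mathbf b)=\min_{\mathbf x,\mathbf W}\quad&F(\mathbf x,\mathbf W)\\ \text{s. t.}\quad&\operatorname{trace}(\mathbf M_i\mathbf W)=m_i+b_i\quad\forall i,\\&\mathbf W\succeq\mathbf x\mathbf x^*.\end{aligned}\tag{FDIA-SE}$$

The attack itself is planned by minimizing $g(\mathbf b)+\alpha\|\mathbf b\|_1$.

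**Definition 2** (Attackable region [1]). *A state $\mathbf u$ is attackable with $\mathbf M_0$ if $(\mathbf u,\mathbf u\mathbf u^*)$ is the unique optimal solution of* (FDIA-SE) *for some stealthy $\mathbf b$. The set $\mathcal A(\mathcal M,\rho)$ consists of the states that are attackable with some $\mathbf M_0$ satisfying $\|\mathbf M_0\|_2\le\rho$.*

The pair $(\mathbf u,\mathbf u\mathbf u^*)$ is feasible exactly when $\mathbf b=\mathbf f(\mathbf u)-\mathbf m$, and we always use this injection. It is stealthy for $\mathbf u\neq\mathbf 0$, because $\mathbf u$ and $-\mathbf u$ have the same readings and one of them differs from $\mathbf v$. Thus only optimality and uniqueness need proof.

**Definition 3** (Alignment). *A state $\mathbf u$ is aligned if $\mathbf a^*\mathbf u>0$. The aligned states form the set $\mathcal H$.*

Assumption 2b of [1] requires $\Re(\mathbf a^*\mathbf u)>0$ of the solution $\mathbf u$. Every such state has exactly one aligned rotation, and rotation preserves $\mathcal V(\mathcal M)$ and $\mathcal R(\mathbf Y)$. Alignment therefore only fixes the common phase. The proof in [1] uses the same normalization, since it takes $\mathbf a^*\mathbf u$ as a diagonal entry of a PSD matrix. By Theorem 2 below, no other rotation is attackable.

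## III. Analysis of the SDP Convexification

### A. Attackable region

Theorem 4 of [1] asserts that $\mathcal V(\mathcal M)\cap\mathcal R(\mathbf Y)\subseteq\mathcal A(\mathcal M,\rho)$ for some $\rho>0$, under Assumption 2b, when voltage magnitudes and branch flows are measured. Branch flows are defined in [1, Sec. II-A] to be both real and reactive, while the proof there uses the real flows at both ends. We treat both settings.

Call a line *fully metered* if its from-end real flow is measured, together with at least one of the following:

- its from-end reactive flow;
- its to-end real flow, provided that $\Re y_{st}\neq0$ and $\Im y_{st}\neq0$.

Define the Hermitian matrix

$$\mathbf N=\sum_{(s,t)\in\mathcal L}\frac{\bar y_{st}\mathbf e_t\mathbf e_s^\top-y_{st}\mathbf e_s\mathbf e_t^\top}{2\mathrm i},\quad\text{so that}\quad\operatorname{trace}(\mathbf N\mathbf W)=\sum_{(s,t)\in\mathcal L}\Im(\bar y_{st}W_{st}).\tag{3}$$

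This matrix depends only on the grid.

**Theorem 1.** *Let $\mathcal M$ contain the voltage magnitude of every bus and the from-end real flow of every line. Let $\mathbf u\in\mathcal V(\mathcal M)\cap\mathcal R(\mathbf Y)$ be aligned, and put $\mu=\mathbf a^*\mathbf u$. Then $\mathbf u$ is attackable with $\mathbf M_0$ in each of the following cases:*

*(a) every line is fully metered, and $\mathbf M_0$ is any Hermitian matrix;*

*(b) $\mathbf M_0=-\mathbf I+\mu^{-1}\mathbf a\mathbf a^*+\mathbf N$.*

*Proof.* See Appendix A. □

**Corollary 1.** *Let $\mathcal M$ be as in Theorem 1. If every line is fully metered, then*

$$\mathcal V(\mathcal M)\cap\mathcal R(\mathbf Y)\cap\mathcal H\subseteq\mathcal A(\mathcal M,\rho)\quad\text{for every }\rho\ge0 .$$

*Without full metering, for each $\eta>0$, the states of the left-hand set with $\mathbf a^*\mathbf u\ge\eta$ belong to $\mathcal A(\mathcal M,\rho)$ for $\rho=1+\|\mathbf N\|_2+\|\mathbf a\|_2^2/\eta$.*

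*Proof.* Take $\mathbf M_0=\mathbf 0$ in case (a), and use the triangle inequality in case (b). □

### B. Arbitrary measurement sets

The penalty in case (b) depends on the state through the single number $\mu$. Definition 2 allows it to depend on the whole state. If this freedom is used, the grid plays no role.

**Theorem 2.** *Let $\mathcal M$ be arbitrary. A state $\mathbf u\neq\mathbf 0$ is attackable with some $\mathbf M_0$ if and only if it is aligned. In that case one may take*

$$\mathbf M_0=\frac{\mathbf a\mathbf a^*}{\mathbf a^*\mathbf u}-\frac{\mathbf u\mathbf u^*}{\mathbf u^*\mathbf u},\qquad\text{for which}\qquad\|\mathbf M_0\|_2\le\max\Big\{1,\frac{\|\mathbf a\|_2^2}{\mathbf a^*\mathbf u}\Big\}.\tag{4}$$

*Proof.* See Appendix B. □

Taking $\mathbf u=\mathbf a$ shows that every nonzero target is attackable with $\mathbf M_0=\mathbf 0$. Observable states are nonzero, so this contains [1, Theorem 3].

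### C. Performance bounds

In [1], the planned attack is compared with an oracle attack $\mathbf b^\star$ that minimizes $g$ under a cardinality constraint. The comparison holds for any reference vector at which $g$ has a subgradient.

**Theorem 3** ([1, Theorem 5]). *Fix $\mathbf M_0$. Suppose that $g(\mathbf b^\star)$ is finite, $\mathbf s$ is a subgradient of $g$ at $\mathbf b^\star$, and $\alpha\ge2\|\mathbf s\|_\infty$. Let $\hat{\mathbf b}$ minimize $g(\mathbf b)+\alpha\|\mathbf b\|_1$. Put $\boldsymbol\Delta=\hat{\mathbf b}-\mathbf b^\star$, and let $S$ be the support of $\mathbf b^\star$. Then*

$$-2\alpha\|\boldsymbol\Delta_S\|_1\le g(\hat{\mathbf b})-g(\mathbf b^\star)\le\alpha\big(\|\boldsymbol\Delta_S\|_1-\|\boldsymbol\Delta_{S^c}\|_1\big).$$

*Proof.* See Appendix C. □

### D. Discussions of theoretical results

With real and reactive branch flows, Corollary 1 gives the inclusion of [1, Theorem 4] with one $\rho$ for all states. The same holds with real flows at both ends if every line has nonzero resistance and reactance. In these settings the measurements alone force $\mathbf W=\mathbf u\mathbf u^*$, and the angle conditions are not used.

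Case (b) covers the remaining setting, such as real flows on lossless lines. Its penalty has the form $-\mathbf I+\epsilon\mathbf a\mathbf a^*+(\text{line terms})$ of [1, eq. (14)]. The certificate in [1] also requires $\epsilon=1/(\mathbf a^*\mathbf u)$, so its norm depends on the state in the same way. We do not prove the inclusion with a single $\rho$ in this setting, because it is false in general (Sec. IV).

The proof explains the role of the angle condition. A real flow confines $\bar y_{st}W_{st}$ to a vertical chord of a disk. Condition (2) places the desired value at the bottom of that chord, and the penalty (3) pushes every line to the bottom. The angle condition in [4] has the opposite sign to (2), as suits inductive lines. For that convention, the same proof applies with $-\mathbf N$ in place of $\mathbf N$.

## IV. A Two-Bus Example

Consider two buses joined by a lossless line with $y_{12}=\mathrm i$. Measure both voltage magnitudes and both real flows, and set

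$$\mathbf a=(1,-1)^\top,\qquad\mathbf u_\delta=(1+\delta,\,1)^\top,\qquad\delta>0 .$$

**Proposition 1.** *Each $\mathbf u_\delta$ lies in $\mathcal V(\mathcal M)\cap\mathcal R(\mathbf Y)\cap\mathcal H$, with $\mathbf a^*\mathbf u_\delta=\delta$. It belongs to $\mathcal A(\mathcal M,\rho)$ if and only if $\rho\ge1/\delta$.*

*Proof.* See Appendix D. □

Hence no single $\rho$ serves all these states, although they approach the nominal voltage profile as $\delta\to0$. The growth rate $1/(\mathbf a^*\mathbf u)$ in Corollary 1 is therefore necessary in general. For $\delta\le2$, the bound in (4) equals $2/\delta$, which is twice the exact threshold.

The example also explains why we do not reprove [1, Theorem 2], which states that $\mathcal A(\mathcal M,\rho)\cap\mathcal V(\mathcal M)$ is open. For fixed $\rho>0$, this set contains $\mathbf u_{1/\rho}$ but no rotation of $\mathbf u_\delta$ with $\delta<1/\rho$. It is thus not open here, even up to a common phase.

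## V. Conclusion

The attackable-region theorem of [1] follows from three elementary observations: the optimal matrix is determined on each line, these entries determine the whole matrix, and the target then determines the vector. With all voltage magnitudes and fully metered lines, no penalty is needed for observable aligned states. With real flows alone, a penalty of the original form suffices under the angle conditions, and its norm may have to grow as the state becomes orthogonal to the target.

## Appendix A
## Proof of Theorem 1

Let $(\mathbf x,\mathbf W)$ be feasible for $\mathbf b=\mathbf f(\mathbf u)-\mathbf m$, with $F(\mathbf x,\mathbf W)\le F(\mathbf u,\mathbf u\mathbf u^*)$. We show that $(\mathbf x,\mathbf W)=(\mathbf u,\mathbf u\mathbf u^*)$, which gives both optimality and uniqueness.

Put $\mathbf D=\mathbf W-\mathbf u\mathbf u^*$. By (1), the magnitude and real-flow constraints say that

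$$D_{kk}=0\ \text{ at every bus},\qquad\Re(\bar y_{st}D_{st})=0\ \text{ on every line}.\tag{5}$$

*Step 1: $D_{st}=0$ on every line.* In case (a), a reactive flow adds the equation $\Im(\bar y_{st}D_{st})=0$. A to-end real flow adds $\Re(y_{st}D_{st})=0$, which with (5) gives $\Re y_{st}\,\Re D_{st}=\Im y_{st}\,\Im D_{st}=0$. Either way, $D_{st}=0$.

In case (b), compare $z=\bar y_{st}W_{st}$ with $z_0=\bar y_{st}u_s\bar u_t$. They have equal real parts by (5), and $|z|\le|z_0|$ because $|W_{st}|^2\le W_{ss}W_{tt}$. Hence $\Im z\ge-|\Im z_0|=\Im z_0$ by (2), that is, $\Im(\bar y_{st}D_{st})\ge0$. Using (3) and completing the square,

$$F(\mathbf x,\mathbf W)-F(\mathbf u,\mathbf u\mathbf u^*)=\sum_{(s,t)\in\mathcal L}\Im(\bar y_{st}D_{st})+\frac{\mathbf a^*(\mathbf W-\mathbf x\mathbf x^*)\mathbf a}{\mu}+\frac{|\mathbf a^*\mathbf x-\mu|^2}{\mu}.$$

The left side is nonpositive and every term on the right is nonnegative, so all terms vanish. With (5), this gives $D_{st}=0$.

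*Step 2: $\mathbf W=\mathbf u\mathbf u^*$.* Since $\mathbf W\succeq0$, write $W_{jk}=\mathbf r_j\mathbf r_k^*$ for row vectors $\mathbf r_k$. Then $\|\mathbf r_k\|_2=|u_k|$. On a line with $u_su_t\ne0$, the unit vectors $\mathbf r_s/u_s$ and $\mathbf r_t/u_t$ have inner product $1$ by Step 1, so they are equal. By Lemma 1, there is one unit vector $\mathbf r$ with $\mathbf r_k=u_k\mathbf r$ whenever $u_k\ne0$. This equation also holds when $u_k=0$. Thus $W_{jk}=u_j\bar u_k$ for all $j,k$.

*Step 3: $\mathbf x=\mathbf u$.* Since $\mathbf u\mathbf u^*\succeq\mathbf x\mathbf x^*$, every vector orthogonal to $\mathbf u$ is orthogonal to $\mathbf x$. So $\mathbf x=c\mathbf u$, and the same inequality gives $|c|\le1$. Then

$$0\ge F(\mathbf x,\mathbf W)-F(\mathbf u,\mathbf u\mathbf u^*)=2\mu(1-\Re c),$$

which forces $c=1$. □

## Appendix B
## Proof of Theorem 2

Suppose that $\mathbf u\ne\mathbf 0$ is attackable. All pairs $(e^{\mathrm i\theta}\mathbf u,\mathbf u\mathbf u^*)$ are feasible, so $\theta=0$ is the unique maximizer of $\Re(e^{\mathrm i\theta}\mathbf a^*\mathbf u)$ modulo $2\pi$. This means that $\mathbf a^*\mathbf u>0$.

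Conversely, let $\mu=\mathbf a^*\mathbf u>0$, take $\mathbf M_0$ from (4), and put

$$\mathbf P=\mathbf I+\mathbf M_0=\Big(\mathbf I-\frac{\mathbf u\mathbf u^*}{\mathbf u^*\mathbf u}\Big)+\frac{\mathbf a\mathbf a^*}{\mu}.$$

Both summands are PSD. The first annihilates only the multiples of $\mathbf u$, and the second sends $\mathbf u$ to $\mathbf a\neq\mathbf 0$. Hence $\mathbf P$ is positive definite and $\mathbf P\mathbf u=\mathbf a$. It follows that

$$F(\mathbf x,\mathbf W)=\operatorname{trace}\big(\mathbf P(\mathbf W-\mathbf x\mathbf x^*)\big)+(\mathbf x-\mathbf u)^*\mathbf P(\mathbf x-\mathbf u)-\mu .$$

For $\mathbf W\succeq\mathbf x\mathbf x^*$, this is at least $-\mu$, with equality exactly at the feasible point $(\mathbf u,\mathbf u\mathbf u^*)$. The norm bound holds because $-\mathbf I\preceq\mathbf M_0\preceq\mu^{-1}\|\mathbf a\|_2^2\,\mathbf I$. □

## Appendix C
## Proof of Theorem 3

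Write $d=g(\hat{\mathbf b})-g(\mathbf b^\star)$, $A=\|\boldsymbol\Delta_S\|_1$ and $C=\|\boldsymbol\Delta_{S^c}\|_1$. As in [1] and [14], optimality of $\hat{\mathbf b}$ and the triangle inequality give

$$d\le\alpha\big(\|\mathbf b^\star\|_1-\|\hat{\mathbf b}\|_1\big)\le\alpha(A-C),$$

which is the upper bound. The subgradient inequality gives

$$2d\ge2\,\mathbf s^\top\boldsymbol\Delta\ge-\alpha(A+C).$$

Subtracting the first inequality from the second yields $d\ge-2\alpha A$. □

## Appendix D
## Proof of Proposition 1

The real flows are $\mp\Im(v_1\bar v_2)$. Take bus 1 as the slack bus and use the coordinates $(\Re v_1,\Re v_2,\Im v_2)$. At $\mathbf u_\delta$, the gradients of the two squared magnitudes and the from-end flow form the matrix $\operatorname{diag}(2+2\delta,\,2,\,1+\delta)$, so $\mathbf u_\delta$ is observable. The angle conditions hold because the phase difference is $0$ and $\angle y_{12}=\pi/2$. Also, $\mathbf a^*\mathbf u_\delta=\delta>0$.

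The feasible matrices have diagonal $((1+\delta)^2,1)$ and $W_{12}=1+\delta-\tau$, where $0\le\tau\le2+2\delta$. For these matrices, $\mathbf a^*\mathbf W\mathbf a=\delta^2+2\tau$.

The constraint $\mathbf W\succeq\mathbf x\mathbf x^*$ gives $\Re(\mathbf a^*\mathbf x)\le\sqrt{\mathbf a^*\mathbf W\mathbf a}$. Equality holds at $\mathbf x=\mathbf W\mathbf a/\sqrt{\mathbf a^*\mathbf W\mathbf a}$, which is feasible by the Cauchy–Schwarz inequality. With $\kappa=-\Re[\mathbf M_0]_{12}$, the minimum of $F$ over $\mathbf x$ is therefore a constant plus

$$\varphi(\tau)=2\kappa\tau-2\sqrt{\delta^2+2\tau}.$$

This function is strictly convex, and $\varphi'(0)=2\kappa-2/\delta$. So $\tau=0$ is optimal exactly when $\kappa\ge1/\delta$, and it is then the only optimal value. At $\tau=0$, Step 3 of Appendix A gives $\mathbf x=\mathbf u_\delta$.

Thus $\mathbf u_\delta$ is attackable with $\mathbf M_0$ if and only if $\kappa\ge1/\delta$. Finally, $\kappa\le\|\mathbf M_0\|_2$, and the choice $\mathbf M_0=-\rho(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top)$ has $\kappa=\|\mathbf M_0\|_2=\rho$. □
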